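\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the factor 2 bound for scheduling two reclaimers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two reclaimers that share a rail and cannot pass each other have to clear the stockpiles on two pads and return to their starting points at opposite ends of the rail. For given stockpile positions and an arbitrary reclaim order, Angelelli, Kalinowski, Kapoor and Savelsbergh proved that a certain unimodal schedule takes at most twice the optimal preemptive makespan, and that this approximation factor is asymptotically tight. We give a short, self-contained proof of their theorem. It compares the schedule with the round trip of a single reclaimer and requires no formulas for waiting times.

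\medskip
\noindent\textbf{Keywords:} reclaimer scheduling, no-passing constraint, approximation algorithm, preemption
\end{abstract}

\section{Introduction}

We revisit a scheduling problem from the stockyard of a coal export terminal. Two machines, called reclaimers, run on one rail between two pads and remove the stockpiles stored there. Their travel takes time, and neither can pass the other. Angelelli, Kalinowski, Kapoor and Savelsbergh~\cite{AKKS} introduced a model of this situation and analyzed several variants of it. The result singled out in their abstract concerns two reclaimers, given stockpile positions and no precedence constraints. This variant is NP-hard, and they show that rounding an optimal preemptive schedule gives a 2-approximation~\cite[Theorem~5]{AKKS}.

Their argument first determines the preemptive optimum and the waiting times that arise from different routings. It then bounds the return time of each reclaimer, with cases for the number of stockpiles at the point where the work is divided and for whether waiting occurs.

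We prove the same theorem, for the same schedule, from two short lemmas. Let $2K$ be the time in which one reclaimer goes along the whole rail and back, clearing one pad in each direction. The first lemma says that the rounded schedule takes at most $2K$. The second says that if any preemptive schedule takes less than $K$, then the rounded schedule is optimal. No result of~\cite{AKKS} is used. The proof also shows that the stockpiles at the dividing point can be given to either reclaimer, provided that they stay together.

Section~\ref{sec:background} describes the application and Section~\ref{sec:lit} discusses earlier work. The model is defined in Section~\ref{sec:problem}, and the theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:final} comments on the limits of the argument.

\section{Background}\label{sec:background}

Coal waiting for shipment is kept in stockpiles on long, narrow pads. To load a vessel, a reclaimer moves along a stockpile and transfers the coal to a conveyor. At the terminal in Newcastle, Australia, that motivated~\cite{AKKS}, each pair of pads is served by two reclaimers, and these machines tend to limit the throughput. The model keeps one pair of pads and treats the removal of a stockpile as a single slow pass along it.

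\section{Literature Review}\label{sec:lit}

The closest work is~\cite{AKKS}, which also reviews the related literature on crane scheduling. We take from it the model, the forward and backward trip of a single reclaimer, the split point, the notion of a unimodal schedule and the example for tightness. Lemma~\ref{lem:lower} below is a condensed form of its lower bound argument. The step that differs is Lemma~\ref{lem:upper}, which replaces the analysis of waiting and return times.

Bounding the makespan from below by the average machine load is a standard device that goes back at least to Graham~\cite{Graham}. Adamson et al.~\cite{AFPS} obtain a factor of 2 by dividing a path between two robots, in a model where each task is located at a single vertex. Kalinowski, Kapoor and Savelsbergh~\cite{KKS} give complexity results and approximation algorithms for reclaimers that serve one pad. Wang, Lu and Sitters~\cite{WLS} report, for their version of reclaimer scheduling, a 2-approximation when a stockpile is handled by one reclaimer at a time and a $3/2$-approximation for two reclaimers. We have seen only the abstract of~\cite{WLS}, so we cannot compare its model or proofs with those here. We claim no new approximation ratio.

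\section{Problem Description}\label{sec:problem}

The assumptions are those of~\cite{AKKS}.
\begin{itemize}
\item The rail is the interval $[0,L]$. Each of $n$ stockpiles occupies a given closed subinterval of positive length on one of the pads $P_1$ and $P_2$. The stockpiles on a pad have disjoint interiors and are listed from left to right.
\item Reclaimer $R_0$ has its home at $0$ and reclaimer $R_1$ has its home at $L$. Both start and finish at home.
\item At any moment a reclaimer waits, travels at speed $s\geqslant1$, or reclaims one stockpile while moving along it at speed $1$.
\item Every stockpile is reclaimed by one reclaimer in one pass, in either direction. The order of the stockpiles is free.
\item The positions $H_0(t)$ and $H_1(t)$ of the reclaimers are piecewise linear in the time $t$ and satisfy $H_0(t)\leqslant H_1(t)$. Equality is allowed.
\end{itemize}
The \emph{makespan} of a schedule is the time by which all stockpiles are reclaimed and both reclaimers are home. In a \emph{preemptive} schedule, stockpiles may first be cut into pieces, which are then treated as separate stockpiles. We write $C^*$ for the optimal makespan and $K^*$ for the optimal preemptive makespan, so $K^*\leqslant C^*$.

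\subsection{The split point}

Let $S_i$ be the part of $[0,L]$ that is occupied on pad $P_i$, and let $\ell$ denote total length. For $x\leqslant y$ put
\[
\tau_i(x,y)=\frac{y-x}{s}+\Bigl(1-\frac1s\Bigr)\,\ell\bigl(S_i\cap[x,y]\bigr),
\qquad \tau=\tau_1+\tau_2 .
\]
Thus $\tau_i(x,y)$ is the time for crossing $[x,y]$ while reclaiming everything on that part of $P_i$. These functions are additive over adjacent intervals, and $\tau(0,x)$ is continuous and strictly increasing in $x$. Put $K=\tau(0,L)/2$. The \emph{split point} is the unique $x^*$ with
\[
\tau(0,x^*)=\tau(x^*,L)=K .
\]

A \emph{split assignment} gives the stockpiles to the left of $x^*$ to $R_0$, and those to the right of $x^*$ to $R_1$. The stockpiles that contain $x^*$ all go to the same reclaimer, except that one with an endpoint at $x^*$ may go to the reclaimer on its side. Hence at least one reclaimer has all its stockpiles on its own side of $x^*$.

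The assignment in~\cite{AKKS} is the split assignment in which the choice of reclaimer is made by comparing how far the stockpiles at $x^*$ extend to the left and to the right. We allow either choice.

\subsection{Unimodal schedules}

Fix a split assignment. In a \emph{tour}, a reclaimer moves from home to the farthest endpoint of its stockpiles and back, without waiting. It reclaims its stockpiles on one pad on the way out, and those on the other pad on the way back. A reclaimer without stockpiles stays at home. The two possible tours of a reclaimer are time reversals of each other. Since skipping a stockpile does not cost time,
\begin{equation}\label{eq:cross}
\text{a tour crosses $[x,y]$ in time at most $\tau_i(x,y)$ on its leg for pad $P_i$.}
\end{equation}
In a \emph{unimodal schedule}, each reclaimer follows one of its tours, and one of the reclaimers may insert waiting time. Let $\tilde C$ be the smallest makespan of a unimodal schedule for the assignment.

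\section{Reclaimer Scheduling With Given Positions}\label{sec:proof}

\subsection{An upper bound}

We start one reclaimer at time $0$ and let the other one finish at time $2K$. Figure~\ref{fig:schedule} shows the result.

\begin{lem}\label{lem:upper}
Every split assignment has a unimodal schedule with makespan at most $2K$.
\end{lem}

\begin{proof}
Reflecting the rail if necessary, we may assume that all stockpiles of $R_1$ lie in $[x^*,L]$. Renaming the pads if necessary, we may also assume that $\tau_1(0,L)\leqslant K$. Let both reclaimers work on $P_1$ when moving right and on $P_2$ when moving left. By~\eqref{eq:cross}, the tour of $R_0$ takes at most $\tau(0,L)=2K$, and the tour of $R_1$ takes at most $\tau(x^*,L)=K$. Start $R_0$ at time $0$, and keep $R_1$ at home so long that its tour ends at time $2K$.

It remains to check that the reclaimers do not pass each other. Suppose that $H_1(t)<x<H_0(t)$ for some $t$ and $x$. Then $x^*<x<L$. At time $t$, reclaimer $R_0$ has yet to pass $x$ on its way home, so~\eqref{eq:cross} gives
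\[
t<\tau_1(0,L)+\tau_2(x,L)\leqslant K+\tau_2(x,L).
\]
Reclaimer $R_1$ has already passed $x$ on its way out, so its remaining time is
\[
2K-t<\tau_2(x^*,x)+\tau_1(x^*,L)=K-\tau_2(x,L).
\]
Adding these inequalities gives $2K<2K$, a contradiction.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=0.58,yscale=0.42]
\draw[->] (0,0) -- (15,0) node[right] {time};
\draw[->] (0,0) -- (0,9) node[above] {space};
\draw (0.1,8) -- (-0.1,8) node[left] {$L$};
\draw (0.1,4) -- (-0.1,4) node[left] {$x^*$};
\draw (7,0.15) -- (7,-0.15) node[below] {$K$};
\draw (14,0.15) -- (14,-0.15) node[below] {$2K$};
\draw[very thin,gray] (0,4) -- (14,4);
\draw[thick,dotted] (7,8) -- (10,5) -- (11,3) -- (14,0);
\draw[thick] (0,0) -- (0.5,1) -- (6.5,7) -- (8.5,3) -- (11.5,0);
\draw[thick,dashed] (0,8) -- (9.5,8) -- (12.5,5) -- (14,8);
\node at (3.6,2.6) {$R_0$};
\node at (12.2,7) {$R_1$};
\end{tikzpicture}
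\caption{The schedule of Lemma~\ref{lem:upper} for $L=8$ and $s=2$, with the stockpile $[1,7]$ on $P_1$ and the stockpiles $[0,3]$ and $[5,8]$ on $P_2$. The dotted curve $t=K+\tau_2(x,L)$ separates the two tours.}
\label{fig:schedule}
\end{figure}

\subsection{A lower bound}

A makespan below $K$ is possible only if the reclaimers stay on opposite sides of an empty stretch of the yard.

\begin{lem}\label{lem:lower}
If a preemptive schedule has makespan $C<K$, then no stockpile contains $x^*$, and $\tilde C\leqslant C$.
\end{lem}

\begin{proof}
Let $[0,a]$ and $[b,L]$ be the parts of the rail visited by $R_0$ and $R_1$, and let $m_0$ and $m_1$ be the total lengths that they reclaim. Both return home, so
\begin{equation}\label{eq:work}
C\geqslant\frac{2a}{s}+\Bigl(1-\frac1s\Bigr)m_0,
\qquad
C\geqslant\frac{2(L-b)}{s}+\Bigl(1-\frac1s\Bigr)m_1 .
\end{equation}
As $m_0+m_1=\ell(S_1)+\ell(S_2)$, the right-hand sides add up to $2K+2(a-b)/s$. Hence $a<b$. Nobody visits $(a,b)$, so every stockpile lies in $[0,a]$, where only $R_0$ can reclaim it, or in $[b,L]$, where only $R_1$ can. The right-hand sides of~\eqref{eq:work} are therefore $\tau(0,a)$ and $\tau(b,L)$. Both are less than $K$, which means that $a<x^*<b$.

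Consequently no stockpile contains $x^*$, and the tours of the split assignment stay within $[0,a]$ and $[b,L]$. Both can start at time $0$, and by~\eqref{eq:cross} they end by time $\max\{\tau(0,a),\tau(b,L)\}\leqslant C$.
\end{proof}

\subsection{The approximation guarantee}

The following theorem contains~\cite[Theorem~5]{AKKS}.

\begin{thm}\label{thm:main}
Consider two reclaimers with travel speed $s\geqslant1$, given stockpile positions and an arbitrary reclaim order. For every split assignment,
\[
\tilde C\leqslant 2K^*\leqslant 2C^*,
\]
and a unimodal schedule with makespan at most $2K^*$ can be found in time $O(n)$. The factor $2$ is asymptotically tight: for every $s$ there is an instance with $\tilde C/C^*\geqslant 2/(1+2/s)$.
\end{thm}

\begin{proof}
If $K^*\geqslant K$, then $\tilde C\leqslant2K\leqslant2K^*$ by Lemma~\ref{lem:upper}. Otherwise Lemma~\ref{lem:lower} gives $\tilde C\leqslant K^*$.

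Merging the two lists of stockpile endpoints yields $K$, $x^*$ and the tours in time $O(n)$. If no stockpile contains $x^*$, start both tours at time $0$. They do not meet, so the makespan is $\tilde C$. If some stockpile contains $x^*$, then $K^*\geqslant K$ by Lemma~\ref{lem:lower}, and we take the schedule from the proof of Lemma~\ref{lem:upper}.

For tightness we use the instance of~\cite{AKKS}, with one stockpile $[0,L]$ on each pad. Both go to the same reclaimer, so $\tilde C=2L$. Alternatively, $R_0$ travels to $L$, the reclaimers move side by side to $0$ while reclaiming one stockpile each, and $R_1$ travels home. Thus $C^*\leqslant(1+2/s)L$.
\end{proof}

The two remarks below are not needed for the theorem. They recover the accompanying facts from~\cite{AKKS}.

\begin{rem}
Cutting the stockpiles at $x^*$ and letting each reclaimer tour its own side gives a preemptive schedule with makespan at most $K$. Together with Lemma~\ref{lem:lower}, this shows that $K^*=\min\{K,\tilde C\}$. So the preemptive optimum, determined in~\cite[Theorem~3]{AKKS}, comes as a by-product.
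\end{rem}

\begin{rem}
A schedule with makespan exactly $\tilde C$ can also be found in time $O(n)$. Let $R_0$ turn at $r$ and $R_1$ at $l$. If $r\leqslant l$, no waiting is needed, so let $l<r$. Fix a pair of tours, with durations $D_0$ and $D_1$. Let $A(x)$ be the time from the start of the tour of $R_0$ to its last visit to $x$. Let $B(x)$ be the time from the first visit of $R_1$ to $x$ to the end of its tour. Put
\[
M=\max\Bigl\{D_0,\ D_1,\ \sup_{l<x<r}\bigl(A(x)+B(x)\bigr)\Bigr\}.
\]
Starting $R_0$ at time $0$ and letting $R_1$ finish at time $M$ is feasible, because $H_1(t)<x<H_0(t)$ would imply $t<A(x)$ and $M-t<B(x)$.

Conversely, take any feasible schedule made of tours and waiting. After reversing time if necessary, $R_0$ is at $r$ before $R_1$ is at $l$. For $l<x<r$, the sets $\{t:H_0(t)>x\}$ and $\{t:H_1(t)<x\}$ are disjoint intervals, and the first must precede the second. So the makespan is at least $A(x)+B(x)$, and hence at least the value $M$ of its pair of tours. Thus $\tilde C$ is the least of the four values of $M$. Each is found in time $O(n)$, since $A+B$ is piecewise linear with $O(n)$ pieces.
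\end{rem}

\section{Final Remarks}\label{sec:final}

We have derived the factor 2 bound of~\cite{AKKS} by comparing both the unimodal schedule and the preemptive optimum with one round trip. Two examples show the limits of this comparison.
\begin{enumerate}
\item The stockpiles that extend across $x^*$ have to be kept together. In the instance used for tightness, let $s=1$ and give one stockpile to each reclaimer. Then the reclaimers must meet once at $0$ and once at $L$, so the makespan is at least $3L$, whereas $2K^*=2L$.
\item No algorithm has a factor below $2$ relative to $K^*$. For a single stockpile $[0,L]$ we have $C^*=(1+1/s)L=2K^*$ for every $s$.
\end{enumerate}
In particular, the conjecture in~\cite{AKKS} that an optimal contiguous schedule is within a factor $4/3$ of $C^*$ cannot be proved from the preemptive bound alone. We do not address that conjecture here.

\begin{thebibliography}{9}

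\bibitem{AFPS}
D.~Adamson, N.~Flaherty, I.~Potapov and P.~G. Spirakis.
Collision-free robot scheduling. arXiv:2402.12019, 2024.

\bibitem{AKKS}
E.~Angelelli, T.~Kalinowski, R.~Kapoor and M.~W.~P. Savelsbergh.
A reclaimer scheduling problem arising in coal stockyard management.
\emph{Journal of Scheduling}, 2016. doi:10.1007/s10951-015-0436-y; arXiv:1402.4178.

\bibitem{Graham}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal} 45:1563--1581, 1966.

\bibitem{KKS}
T.~Kalinowski, R.~Kapoor and M.~W.~P. Savelsbergh.
Scheduling reclaimers serving a stock pad at a coal terminal.
\emph{Journal of Scheduling}, 2017. doi:10.1007/s10951-016-0495-8.

\bibitem{WLS}
C.~Wang, X.~Lu and R.~Sitters.
Scheduling reclaimer operations in the stockyard to minimize makespan.
\emph{Acta Mathematicae Applicatae Sinica} 34(3):597--609, 2018.

\end{thebibliography}

\end{document}
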